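# Latent Fault Detection under Arbitrary Workloads: How Many Machines and How Much Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which faults can be found by comparing $M$ machines under a common workload that changes arbitrarily over time. A fault passes the healthy counters through an unknown Markov kernel. With $M\ge3$ and a healthy majority, a single test eventually flags every persistent fault, under a regularity condition that always holds for counters with finitely many values. Two machines do not suffice.

We then consider counters with $k$ values, a workload sequence fixed in advance, and one always-active fault of root-mean-square total variation $\varepsilon$. As $\varepsilon\to0$, the optimal time to locate the fault with error probability $\delta$ is, up to absolute constants,
$$\left(\frac kM+\frac{k^2}{M^2}\right)\frac{\log(M/\delta)}{\varepsilon^4}.$$
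For all $\varepsilon\le1/8$, we obtain matching bounds in two cases: when $k$ is fixed, and when the workload is balanced and $8\le M\le\sqrt{k/\log k}$.

## 1. Introduction

A replicated service runs the same task on many machines. Its workload keeps changing, so past measurements say little about what a healthy machine should report now. Gabel, Gilad-Bachrach, Bjørner and Schuster [5] therefore proposed comparing each machine with its peers at the same moment. In their model, the healthy machines at time $t$ are independent samples from one unknown distribution, which may be different at every $t$. They bound the false detection rates of three tests, and show that these tests find latent faults in production services.

Those guarantees concern healthy machines only. They do not say which faults will be found, how many peers are needed, or how long detection takes. The difficulty is that a machine supplies just one sample from each distribution. A fault may raise a counter under one workload and lower it under another, leaving the long-run statistics of the machine unchanged.

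Some restriction on faults is necessary (Section 4.1). We assume that the *mechanism* of a fault is stable, although its effect varies with the workload. Specifically, the faulty machine reports a healthy sample passed through a fixed, unknown Markov kernel. This covers offsets, added noise, saturation, stuck values, exchanged counters and any other memoryless distortion.

### Contribution

We present three tests and a lower bound. The tests know neither the kernel nor the workload.

- **Three machines suffice.** With a healthy majority, the *witness test* eventually flags every persistent, regular fault, and its probability of ever flagging a healthy machine is at most $\delta$ (Theorem 1). Counters may be real vectors, the workload may react to the past, and faults may be intermittent.
- **The optimal detection time.** Consider $k$ counter values, a workload sequence fixed in advance, and one always-active fault. The *cluster test* needs
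$$O\!\left(\Big(\frac kM+\frac{k^2}{M^2}\Big)\varepsilon^{-4}+B_k\,\varepsilon^{-2}\right)\log\frac M\delta$$
rounds, where $B_k$ depends only on $k$ (Theorem 2). Every test needs the same order with $B_k$ replaced by $1$ (Theorem 4). Our $B_k$ is doubly exponential in general, and polynomial for balanced workloads.
- **Faults that are not small.** For balanced workloads and $8\le M\le\sqrt{k/\log k}$, the *count test* attains the lower bound for every $\varepsilon\le1/8$ (Theorem 3).

Thus, for small faults, adding machines shortens detection quadratically until $M$ reaches $k$, and linearly after that. For fixed $k$, the gain stops at about $\varepsilon^{-2}$ machines.

## 2. Related Work

Stoepker et al. [14] use the same null hypothesis as [5], with ordered observations, and derive the asymptotic power of a rank-based higher criticism test. In their regime, power depends only on the mean and variance of the rank-transformed anomaly. Our faults need not change either quantity.

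Li et al. [10] and Zou et al. [15] identify outlying streams without knowing their distributions. However, they assume that these distributions are constant in time.

Garg et al. [6] test non-identically distributed samples, and also encounter an $\varepsilon^{-4}$ term. They test the *average* distribution, which a fault may preserve. Aliakbarpour and Silwal [1] test many sources with few samples from each, under a structural condition that aligns the deviations of the sources. We allow deviations to cancel over time.

Nötzel and Swetly [11] show that three copies suffice to recover a distribution observed through unknown invertible channels. We assume neither invertibility nor identically distributed rounds.

The closest ideas come from peer prediction. Kamble et al. [7] consider conditionally independent reports. They represent each answer by its vector of probabilities, and use Cauchy–Schwarz to show that distorting a report cannot increase a weighted agreement score. Their strict guarantee requires these vectors to be bounded away from zero and from being parallel. The hardest faults in our setting mix nearly parallel vectors. Kong and Schoenebeck [9] and Schoenebeck and Yu [13] derive truthful scores from data processing and convex duality. We borrow the vector representation and this convexity principle. These works concern incentives, and do not determine detection times.

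We also use several classical ideas: testing a residual against an instrument [2], calibration by sign symmetry [4], and watching a Markov chain on a subset of its states [8]. Our lower bound combines paired perturbations [12] with the idea of hiding them among heavier symbols [3]. To our knowledge, the detection times proved here are new.

## 3. Framework and Methods

Each of our tests compares a *suspect* with a *reference* machine. The remaining machines are *witnesses*, whose reports determine how the comparison is scored in each round.

### 3.1. Notation

The report of machine $m$ in round $t$ is $x(m,t)$. Distributions are row vectors, so $PK$ is the output distribution of a kernel $K$ on input $P$. We write $P\varphi$ for the mean of $\varphi$ under $P$. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

The letter $C$ denotes absolute constants. We write $u\lesssim v$ for $u\le k^Cv$, and $O^*(v)$ for a quantity whose absolute value is $\lesssim v$.

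### 3.2. Framework Assumptions

- In round $t$ there is an unknown distribution $P_t$, the *workload*. Given the workload, reports are independent.
- A healthy machine reports a sample from $P_t$.
- A faulty machine reports a sample from $Q_t=P_tK$, for an unknown Markov kernel $K$.

Section 3.4 treats a more general model. Elsewhere, reports lie in $\{1,\dots,k\}$, the sequence $P_1,\dots,P_T$ is arbitrary but fixed, and at most one machine is faulty. The *discrepancy* of a fault is
$$\Delta=\sum_{t=1}^T\mathrm{TV}(P_t,Q_t)^2,$$
and its *severity* is $\sqrt{\Delta/T}$.

A detector is *correct* if, for every workload sequence, each of the following holds with probability at least $1-\delta$:

- If all machines are healthy, it flags none.
- If one machine has a fault of severity at least $\varepsilon$, it flags exactly that machine.

Let $T^*$ be the least $T$ for which a correct detector exists. A workload is *$\mu$-balanced* if every entry of $\bar P=T^{-1}\sum_tP_t$ is at least $\mu$. Let $T^*_\mu\le T^*$ be the least $T$ when correctness is required only for such workloads. *Balanced* alone means $\mu=1/(8k)$.

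Throughout, $k\ge2$, $M\ge3$, $0<\varepsilon\le1/8$ and $0<\delta\le1/4$. We put
$$R=\frac kM+\frac{k^2}{M^2},\qquad \ell=\log\frac M\delta .$$

### 3.3. Comparing Two Machines

Let $X_t$ and $Y_t$ be the reports of the reference and the suspect. A *score* is an array of numbers or vectors $s_t(x)$, computed without using $X$ or $Y$ in the rounds being tested. Put $U_t=s_t(X_t)-s_t(Y_t)$. The score *fires at level $\gamma$* if
$$\Big\|\sum_tU_t\Big\|^2>\gamma^{-1}\sum_t\|U_t\|^2 .$$

**Lemma 1.** *(i) If the reference and the suspect are healthy, the score fires with probability at most $\gamma$, even if a witness is faulty.*

*(ii) Suppose the $U_t$ are independent given a $\sigma$-field $\mathcal F$, and let $W=\sum_t\mathbb E[\|U_t\|^2\mid\mathcal F]$. With probability at least $1-2\gamma$, either the score fires or*
$$\Big\|\sum_t\mathbb E[U_t\mid\mathcal F]\Big\|\le2\sqrt W/\gamma .$$

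*Proof.* For (i), condition on the scores and the unordered pairs $\{X_t,Y_t\}$. The $U_t$ then have independent fair signs, so $\|\sum U_t\|^2$ has mean $\sum\|U_t\|^2$. Apply Markov's inequality.

For (ii), each of $\sum\|U_t\|^2$ and $\|\sum(U_t-\mathbb E[U_t\mid\mathcal F])\|^2$ exceeds $W/\gamma$ with probability at most $\gamma$. Apply the triangle inequality. □

We say that a comparison has *threshold $(A,B)$*, where $B\ge1$, if two conditions hold for every $T$. It fires with probability at most $0.1$ when the reference and the suspect are healthy. It fires with probability at least $0.9$ when only the suspect is faulty and $\Delta\ge A\sqrt T+B$.

**Lemma 2.** *A comparison with threshold $(A,B)$ gives $T^*\le C(A^2\varepsilon^{-4}+B\varepsilon^{-2})\ell$. If its power is guaranteed only for $(\mu/200)$-balanced workloads, it gives the same bound on $T^*_\mu$, with an additional term $C\ell\mu^{-1}\log k$.*

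*Proof.* Let $g$ be a multiple of $100$ of order $\ell$, with a large constant. Take $T$ as in the stated bound, with $C$ large. Assign the rounds independently and uniformly to $g$ blocks.

Suppose there is a fault with $\Delta\ge\varepsilon^2T$. Call a block bad if

- it has more than $100T/g$ rounds, or
- its discrepancy is below $\Delta/(2g)$, or
- in the balanced case, its sum of $P_t(x)$ is below $\mu T/(2g)$ for some $x$.

At most $g/100$ blocks are bad in the first way. Fix $g/100$ blocks. Their total discrepancy is a sum of independent $[0,1]$ variables with mean $\Delta/100$. By Chernoff's bound, all are bad in the second way with probability at most $e^{-\Delta/800}$. If we also fix one symbol for each block, the same argument gives $e^{-\mu T/800}$ for the third way. Take union bounds over at most $2^g$ and $(2k)^g$ choices, respectively. With probability at least $1-2e^{-g}$, at least $0.97g$ blocks are good. Every good block meets the conditions of the power guarantee.

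Compare machine $m$ with each of the references $m+1$ and $m+2$ (modulo $M$), separately in each block. Flag $m$ if both comparisons fire in a majority of the blocks. A healthy machine has at least one healthy reference, and the faulty machine has only healthy peers. Blocks are independent given the assignment. Hoeffding's inequality therefore bounds the total error by $2Me^{-g/C}+2e^{-g}\le\delta$. □

### 3.4. The Witness Test

In this subsection, reports lie in $\mathbb R^d$. Machine $m$ has a kernel $K_m$ and an *activity* $\eta_{m,t}\in[0,1]$. The workload and the activities may be random and may depend on the past. Given them and the past, reports are independent with laws
$$Q_{m,t}=(1-\eta_{m,t})P_t+\eta_{m,t}P_tK_m .$$
A machine is healthy if its activity is always zero.

Fix functions $\varphi_1,\varphi_2,\dots\in C_0(\mathbb R^d)$, bounded by $1$, with dense linear span. The metric
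$$\rho(P,Q)^2=\sum_i2^{-i}(P\varphi_i-Q\varphi_i)^2$$
induces weak convergence of probability measures. A fault is *persistent* if $\limsup_TT^{-1}\sum_{t\le T}\rho(P_t,Q_{m,t})^2>0$. It is *regular* if either of the following holds for the averages $\bar P_T=T^{-1}\sum_{t\le T}P_t$:

- they are tight, and $K_m$ maps bounded continuous functions to continuous functions;
- they are uniformly absolutely continuous with respect to some probability measure.

On a finite alphabet every fault is regular.

**Algorithm 1: The witness test.**

1. Declare machines $m,m'$ *separated* once, for some third machine $m''$ and some $i,j,T$,
$$\Big|\sum_{t\le T}\big[\varphi_i(x(m',t))-\varphi_i(x(m,t))\big]\varphi_j(x(m'',t))\Big|>\sqrt{8T\log\frac{16M^3i^2j^2T^2}{\delta}}.$$
2. Flag a machine once it is separated from more than $M/2$ machines.

At any time, only finitely many pairs $(i,j)$ can cross this boundary.

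**Theorem 1.** *Assume that $M\ge3$ and that more than half of the machines are healthy. With probability at least $1-\delta$, the witness test never flags a healthy machine. Almost surely, it eventually flags every machine whose fault is persistent and regular.*

*Proof.* If $m$ and $m'$ are healthy, the summands are martingale differences bounded by $2$. By Azuma's inequality and a union bound, with probability at least $1-\delta$ no two healthy machines are ever separated. This gives the first claim.

Let $m$ have a regular fault, and suppose it is never separated from some healthy $m'$. Choose another healthy machine $m''$. Put $\psi_i=\varphi_i-K_m\varphi_i$. The strong law for bounded martingale differences gives, almost surely on this event,
$$T^{-1}\sum_{t\le T}\eta_{m,t}(P_t\psi_i)(P_t\varphi_j)\to0\qquad\text{for all }i,j.$$

Regularity provides finite linear combinations $\chi$ of the $\varphi_j$ with $\sup_T\bar P_T|\psi_i-\chi|$ arbitrarily small. In the first case, multiply $\psi_i$ by a continuous cutoff and approximate uniformly. In the second, apply Lusin's theorem first. We may therefore replace $\varphi_j$ by $\psi_i$, which gives
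$$T^{-1}\sum_{t\le T}\eta_{m,t}(P_t\psi_i)^2\to0 .$$
Since $P_t\varphi_i-Q_{m,t}\varphi_i=\eta_{m,t}P_t\psi_i$ and $\eta_{m,t}^2\le\eta_{m,t}$, the fault is not persistent. So a machine with a persistent, regular fault is eventually separated from every healthy machine. □

### 3.5. The Cluster Test

We return to $k$ symbols. The *profile* of symbol $x$ is $v_x=(P_t(x))_t$. Let $V$ be the matrix with columns $v_x$, and put
$$d_y=v_y-\sum_xK(x,y)v_x=(P_t(y)-Q_t(y))_t .$$

The test rests on two observations. First, a fault that moves mass between symbols with non-parallel profiles is comparatively easy to detect. Second, within a cluster of nearly parallel profiles, a fault that has escaped detection must nearly preserve the shares of the symbols. It is then nearly a contraction in a known norm, and one statistic detects all such contractions.

The test has a parameter $S_0\ge1$, and does not fire if $T<S_0^2$. Otherwise put
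$$n=\min\Big\{\max\big(1,\lfloor (M-2)/6\rfloor\big),\ \lfloor T/S_0^2\rfloor\Big\},\qquad S=\sqrt{T/n}\ge S_0,\qquad \bar n=\min(n,k).$$
For $M\ge8$, take six disjoint groups of $n$ witnesses. Their empirical distributions in round $t$ are $\hat P^1_t,\dots,\hat P^5_t$ and $\hat P_t$. We write $\operatorname{sym}$ for the symmetric part of a matrix.

**Algorithm 2: The cluster test.** The comparison fires if any of its scores fires.

1. Let $G=\operatorname{sym}\sum_t(\hat P^1_t)^\top\hat P^2_t$ and $\hat\lambda_x=\sqrt{G_{xx}}$.
2. Let $a_j=S^{-1/(2\cdot16^j)}$. Find the least $j\in\{1,\dots,k+1\}$ such that no $\hat\lambda_x/\sqrt T$ lies in $[a_{j-1},a_j)$, and put $a=a_j$. Call $x$ *heavy* if $\hat\lambda_x\ge a\sqrt T$. The remaining symbols are *light*, and have $\hat\lambda_x<a^{16}\sqrt T$.
3. Join heavy symbols $x,y$ if $G_{xy}\ge(1-a^6)\hat\lambda_x\hat\lambda_y$. The connected components are the *clusters*. For $x$ in cluster $c$, put $\alpha_x=\hat\lambda_x/\sum_{z\in c}\hat\lambda_z$.
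4. Give cluster $c$ the weights $\omega^c_t=(\hat P^3_t(c)+|c|/\bar n)^{-1}$. For $\omega=\omega^c$, let $G^\omega=\operatorname{sym}\sum_t\omega_t(\hat P^4_t)^\top\hat P^5_t$. For the unit weights $\omega\equiv1$, use $G^\omega=G$.
5. For each cluster let $\Gamma=(G^{\omega^c}_{xy}/\sqrt{\alpha_x\alpha_y})_{x,y\in c}$. Let $\Pi$ be the projection onto its eigenspaces with eigenvalue at most $S/a^5$.
6. *Spectral scores.* For each $\omega\in\{1\}\cup\{\omega^c\}_c$, each $e$ in an orthonormal eigenbasis of $G^\omega$, and each symbol $y$, test $s_t(z)=\mathbf 1\{z=y\}\,\omega_t\hat P_te$ at level $1/(200k^3)$.
7. *Trace score.* Test at level $0.01$ the score that is zero on light symbols and, for $y\in c$, equals
$$s_t(y)=\omega^c_t\sum_{x\in c}\frac{\hat P_t(x)\,\Pi_{xy}}{\sqrt{\alpha_x\alpha_y}} .$$

For $M<8$ we have $n=1$, and we use a single witness. Set each round aside independently with probability $1/2$. Compute $G$ on those rounds, with the reference and the witness as the two groups. Use $\omega^c_t=1/|c|$ and $G^{\omega^c}=G/|c|$. Test the other rounds, with $\hat P_t$ the point mass at the witness's report.

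**Theorem 2.** *There is a number $B_k$, depending only on $k$, such that*
$$T^*\le\big(CR\,\varepsilon^{-4}+B_k\,\varepsilon^{-2}\big)\ell .$$
*One may take $B_k=k^{C16^k}$. For $T^*_\mu$, one may replace $B_k$ by $(k/\mu)^C$. Moreover,*
$$T^*\le k^C\big(M^{-1}\varepsilon^{-4}+\varepsilon^{-2}\big)\ell .$$

*Proof.* By Lemma 1(i), the false firing probability is at most $0.02$. Assume that only the suspect is faulty. We show that, outside events of total probability at most $0.1$, if no score fires then
$$\Delta\le CkS/\sqrt{\bar n}.\tag{1}$$

This suffices. If $n=\lfloor T/S_0^2\rfloor$, the right side is at most $CkS_0$. Otherwise $n\ge M/13$, and it is at most $C\sqrt{RT}$. If $T<S_0^2$, then $\Delta<S_0^2$. So Lemma 2 applies with threshold $(C\sqrt R,\ CkS_0^2)$. We choose $S_0$ in Step 2.

When $M<8$, profiles and sums below are restricted to the tested rounds, while $T$ remains the original number of rounds. We may assume that $\Delta$ exceeds a large constant. By Chebyshev's inequality, with probability $0.99$ the tested rounds retain a quarter of $\Delta$. In the balanced case they also retain a quarter of each $\sum_tP_t(x)$, since $T\ge S_0^2$.

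*Step 1: the spectral scores.* Write $\langle u,v\rangle_\omega=\sum_t\omega_tu(t)v(t)$. All weights lie in $[1/(k+1),k]$. A product of entries from two independent groups has variance at most $3/n$. By Chebyshev's inequality, with probability $0.99$,
$$|G^\omega_{xy}-\langle v_x,v_y\rangle_\omega|\lesssim S\qquad\text{for all }\omega,x,y.\tag{2}$$
For $M<8$, the error $G_{xy}-\langle v_x,v_y\rangle$ is a sum of $T=S^2$ independent, centered, bounded terms, so (2) holds as well.

Let $\mathcal F$ contain all the randomness used in lines 1–5. For any $\mathcal F$-measurable vector $e$,
$$\mathbb E[(\hat P_te)^2\mid\mathcal F]\le(P_te)^2+\frac1n\sum_xP_t(x)e_x^2.\tag{3}$$
Put $\nu_y=T^{-1}\sum_t(P_t+Q_t)(y)\le2$. The spectral score for an eigenvector $e_i$ has total mean $\langle d_y,Ve_i\rangle_\omega$, and $W\lesssim\|Ve_i\|^2+\nu_yS^2$. We work on the event that Lemma 1(ii) holds for all scores, and assume that none fires. Then
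$$|\langle d_y,Ve_i\rangle_\omega|\lesssim\|Ve_i\|+S\sqrt{\nu_y}.$$
For $e=\sum_i\theta_ie_i$, applying (2) twice gives
$$\sum_i\theta_i^2\|Ve_i\|_\omega^2\le e^\top G^\omega e+O^*(S\|e\|^2)\le\|Ve\|_\omega^2+O^*(S\|e\|^2).$$
Hence, for every $e\in\mathbb R^k$,
$$|\langle d_y,Ve\rangle_\omega|\lesssim\|Ve\|+\big(\sqrt S+S\sqrt{\nu_y}\big)\|e\|.\tag{4}$$
Take $\omega\equiv1$, and let $e$ be column $y$ of $I-K$, so that $Ve=d_y$. This yields
$$\|d_y\|^2\lesssim\sqrt S+S\sqrt{\nu_y}\lesssim S.\tag{5}$$

In particular $\Delta\lesssim S$. So the unit-weight spectral scores alone, with $S_0=1$, have threshold $(k^C/\sqrt M,\ k^C)$. This proves the last bound of the theorem.

*Step 2: the clusters.* By construction, $S\ge a^{-32}$ and $T\ge S^2$. From now on we need $a\le k^{-C_1}$ for a large absolute constant $C_1$. The constants hidden in $\lesssim$ do not depend on $C_1$.

In general, $S_0=k^{2C_116^{k+1}}$ ensures this. In the balanced case, $\|v_x\|\ge\|v_x\|_1/\sqrt T\ge\mu\sqrt T/800$ for all $x$. With $S_0=(k/\mu)^C$, inequality (2) then gives $\hat\lambda_x\ge a_1\sqrt T$ for all $x$. Thus $j=1$ and $a=S^{-1/32}\le k^{-C_1}$.

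Let $H$ be the set of heavy symbols. Put $\lambda_x=\|v_x\|$, and $u_x=v_x/\lambda_x$ for $x\in H$. The error in (2) is $O^*(a^{32}T)$. Therefore:

- for light $x$, we have $\lambda_x\lesssim a^{16}\sqrt T$;
- for heavy $x$, we have $\lambda_x=\hat\lambda_x(1+O^*(a^{30}))$ and $\alpha_x\ge a/k$;
- within a cluster, $\|u_x-u_y\|\lesssim a^3$;
- between clusters, $\|u_x-u_y\|\ge a^3$.

For light $y$ we have $\nu_y\le(2\lambda_y+\|d_y\|)/\sqrt T\lesssim a^{16}$. So (5) improves to
$$\|d_y\|\lesssim a^4\sqrt S\qquad(y\notin H).\tag{6}$$

*Step 3: the fault nearly preserves each cluster.* Let $h(z,y)$ be the probability that the Markov chain $K$, started at $z$, first visits $H$ at $y$, counting time zero. For $x,y\in H$, put $K'(x,y)=(Kh)(x,y)$. The row sums of $K'$ are at most one. Since $h(z,\cdot)=(Kh)(z,\cdot)$ for light $z$,
$$d'_y:=v_y-\sum_{x\in H}K'(x,y)v_x=\sum_zh(z,y)d_z=d_y+\sum_{z\notin H}h(z,y)d_z.$$
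Thus $\|d'_y-d_y\|\lesssim a^4\sqrt S$. Applying (4) to coordinate vectors also gives
$$|\langle d'_y,u_x\rangle|\lesssim1/a\qquad(x,y\in H).\tag{7}$$

Let $x,y$ lie in different clusters. Put $q=u_x-u_y$, $\zeta_z=\langle v_z,q\rangle$ and $H^+=\{z\in H:\zeta_z>0\}$. Then $y\notin H^+$ and $\zeta_x=\lambda_x\|q\|^2/2\ge\lambda_xa^6/2$. Moreover,
$$\sum_{z\in H^+}\langle d'_z,q\rangle=\sum_{z\in H^+}\zeta_z\big(1-K'(z,H^+)\big)-\sum_{z\in H\setminus H^+}\zeta_zK'(z,H^+)\ge\zeta_xK'(x,y).$$
By (7), $K'(x,y)\lambda_x\lesssim a^{-7}\le a^4\sqrt S$. Consequently, for $y$ in a cluster $c$,
$$\Big\|d_y-v_y+\sum_{x\in c}K'(x,y)v_x\Big\|\lesssim a^4\sqrt S.\tag{8}$$

Inequality (7) also gives
$$\sum_{x\in H}K'(x,y)\lambda_x\langle u_x,u_y\rangle\le\lambda_y+O^*(1/a)=\lambda_y\big(1+O^*(a^{30})\big).$$
All the terms are nonnegative, and $\langle u_x,u_y\rangle=1-O^*(a^6)$ for $x\in c$. Hence
$$\sum_{x\in c}\alpha_xK'(x,y)\le(1+\beta)\alpha_y,\qquad 0\le\beta\lesssim a^6.\tag{9}$$

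*Step 4: the mean of the trace score.* Fix a cluster $c$, and write $\omega=\omega^c$. For $x,y\in c$ define
$$F_{tx}=\sqrt{\frac{\omega_t}{\alpha_x}}\,v_x(t),\qquad D_{tx}=\sqrt{\frac{\omega_t}{\alpha_x}}\,d_x(t),\qquad N_{xy}=\sqrt{\frac{\alpha_x}{\alpha_y}}\,K'(x,y).$$
Put $A=I-N$, $L=F\Pi$ and $A'=(I-\Pi)A$. The cluster contributes exactly $\langle D,L\rangle$ to the total mean of the trace score. We claim that
$$\|D\|^2\le4\langle D,L\rangle+O^*(aS).\tag{10}$$

By Cauchy–Schwarz and (9), every row vector $z$ satisfies
$$\|zN\|^2\le\sum_{y\in c}\frac{\sum_x\alpha_xK'(x,y)}{\alpha_y}\sum_xz_x^2K'(x,y)\le(1+\beta)\|z\|^2.$$
Therefore $\|A\|\lesssim1$, and
$$2\langle LA,L\rangle=\|LA\|^2+\|L\|^2-\|LN\|^2\ge\|LA\|^2-\beta\|L\|^2.\tag{11}$$

By (8), we can write
$$D=FA+E=LA+FA'+E,\qquad\|E\|\lesssim a^{7/2}\sqrt S.$$
By (2), $\|\Gamma-F^\top F\|\lesssim S/a$, and hence $\|L\|^2\lesssim S/a^5$. By (5), $\|D\|^2\lesssim S/a$, and hence $\|FA\|^2\lesssim S/a$. All eigenvalues of $\Gamma$ are at least $-O^*(S/a)$, so
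$$\frac S{a^5}\|A'\|^2\le\operatorname{tr}(A^\top\Gamma A)+O^*(S/a)\lesssim S/a .$$
Thus $\|A'\|\lesssim a^2$. Since $\Pi\Gamma A'=0$,
$$\|L^\top FA'\|=\|\Pi(F^\top F-\Gamma)A'\|\lesssim aS.\tag{12}$$

For each $y\in c$, apply (4) to the vector with entries $A'_{xy}/\sqrt{\alpha_x}$ on $c$ and zero elsewhere. Its norm is $O^*(a^{3/2})$. Dividing by $\sqrt{\alpha_y}$ and summing over $y$ gives
$$|\langle D,FA'\rangle|\lesssim a^{-1/2}\|FA'\|+aS.$$
Together with (12), this shows that
$$\|FA'\|^2=\langle D-LA-E,\,FA'\rangle\lesssim aS+\big(a^{-1/2}+\|E\|\big)\|FA'\|.$$
It follows that $\|FA'\|^2\lesssim aS$, and so $\|D\|^2\le2\|LA\|^2+O^*(aS)$.

Each of $\beta\|L\|^2$, $\|E\|\,\|L\|$ and $|\langle FA',L\rangle|$ is $O^*(aS)$. Thus (11) gives $\|LA\|^2\le2\langle D,L\rangle+O^*(aS)$, which proves (10).

*Step 5: the second moment of the trace score.* For $y\in c$, inequality (3) gives
$$\mathbb E[s_t(y)^2\mid\mathcal F]\le\frac{\omega_tL_{ty}^2}{\alpha_y}+\frac{\omega_t^2}{n}\sum_{x\in c}\Pi_{xy}^2\frac{v_x(t)}{\alpha_x\alpha_y}.$$
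To bound $W$, multiply by $2(P_t+Q_t)(y)=2(2v_y-d_y)(t)$ and sum over $t$ and $y$. The first terms contribute $O^*(S/a^6)$, which is $O^*(a^3S^2)$.

For the second terms, put $p_c=\sum_{x\in c}v_x$. Step 2 and (5) give
$$\|v_x/\alpha_x-p_c\|\lesssim a^3\sqrt T,\qquad\|d_y/\alpha_y\|\lesssim a^3\sqrt T.$$
Since $\|p_c\|\le\sqrt T$ and $\sum_{x,y}\Pi_{xy}^2\le|c|$,
$$W\le\frac4n\sum_c\sum_t|c|\,(\omega^c_t)^2p_c(t)^2+O^*(a^3S^2).$$

For $M\ge8$, given the clusters, $Z=n\hat P^3_t(c)$ is binomial with parameters $n$ and $p_c(t)$. We have $|c|(\omega^c_t)^2\le\bar n\,n/(Z+1)$ and $\mathbb E[n/(Z+1)]\le1/p_c(t)$. So the double sum has mean at most $\bar nT$, and is at most $100\bar nT$ with probability $0.99$. For $M<8$ it is always at most $T$. Hence $W\le C\bar nS^2$.

*Step 6: conclusion.* Let $D^c$ be the matrix $D$ of cluster $c$. Lemma 1(ii) and (10) give $\sum_c\|D^c\|^2\le C\sqrt{\bar n}\,S$. In every round, $\sum_c1/\omega^c_t\le2k/\bar n$. The shares $\alpha_y$ sum to one in each cluster, so Cauchy–Schwarz gives
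$$\sum_t\Big(\sum_{y\in H}|d_y(t)|\Big)^2\le\frac{2k}{\bar n}\sum_c\|D^c\|^2\le\frac{CkS}{\sqrt{\bar n}}.$$
By (6), the light symbols contribute only $O^*(a^8S)$ to $\Delta$. This proves (1). The exceptional events have total probability at most $0.07$. □

### 3.6. The Count Test

The cluster test is sharp in $k$ only for small faults. For balanced workloads and fewer machines, a more direct test removes this restriction. It rewards a report for appearing among the witnesses, after correcting for the overall frequency of the symbol.

Assume $8\le M\le k$. Put $n=\lfloor(M-3)/3\rfloor\ge M/8$, $r=k/n$ and $\kappa=1/(1600k)$. Define
$$h(j)=\mathbf 1\{j\ge1\}+\frac1r\sum_{i=1}^j\frac1i,\qquad g(j)=\mathbf 1\{j\ge2\}+\frac{(j-1)_+}{r}.$$

**Algorithm 3: The count test.** Use three disjoint groups of $n$, $n+1$ and $n$ witnesses.

1. Let $\pi_x$ be the larger of $\kappa$ and the frequency of $x$ in the first group over all rounds.
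2. In the other groups, keep each report of $x$ independently with probability $\kappa/\pi_x$. Let $N'_t(x)$ and $N_t(x)$ be the resulting counts in the second and third groups.
3. Put $\hat b_x=\sum_tg(N'_t(x))\big/\big(\kappa T(n+1)\big)$.
4. Test the scalar score $h(N_t(x))-\hat b_x$ and the vector scores $\mathbf e_x$ and $\mathbf e_x/\sqrt{\pi_x}$, where $\mathbf e_x$ is a coordinate vector. Use level $0.005$ for each, and fire if any of them fires.

**Theorem 3.** *If $8\le M\le k$, then*
$$T^*_{1/(8k)}\le C\Big(\big(k/M+\log M\big)^2\varepsilon^{-4}+\varepsilon^{-2}k\log k\Big)\ell .$$

*Proof.* By Lemma 2, it suffices to prove the threshold $(C(r+\log M),\ Ck\log k)$ for $\kappa$-balanced workloads. Lemma 1(i) bounds false firing. Assume that only the suspect is faulty. Since $\Delta\le T$, we may assume $T\ge Ck\log k$.

The bounds of Chernoff and Markov give, each with probability $0.99$,
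$$\tfrac12\bar P(x)\le\pi_x\le2\bar P(x)\ \text{ for all }x,\qquad\sum_x\frac{(\pi_x-\bar P(x))^2}{\pi_x}\le\frac{Cr}T.\tag{13}$$
Put $f_x(t)=\kappa P_t(x)/\pi_x\in[0,1]$. Given $\pi$, the counts are binomial with success probability $f_x(t)$, and $\sum_tf_x(t)\le2\kappa T$.

Let $\mathcal F$ contain the first two groups and their thinning. We work on the event that Lemma 1(ii) holds for all three scores, and assume that none fires. Put $q=\bar P-\bar PK$. The two vector scores have $W\le2T$ and $W\le2T/\kappa$, so
$$\|q\|^2\le C/T,\qquad\sum_xq_x^2/\pi_x\le Ck/T.\tag{14}$$

*A divergence.* Let $\phi(f)=\mathbb E\,h(\mathrm{Bin}(n,f))$ and $b(f)=\mathbb E\,g(\mathrm{Bin}(n+1,f))/(n+1)$. Differentiation gives
$$\phi'(f)=n(1-f)^{n-1}+\frac{1-(1-f)^n}{rf},\qquad b'(f)=f\phi'(f)\in[0,2].$$
Using the first term for $f\le1/n$ and the second otherwise, we get $\phi'(f)\ge1/\big(3(1/n+rf)\big)$. Define
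$$\Lambda(f,f')=\int_{f'}^f(f-s)\phi'(s)\,ds=f\big(\phi(f)-\phi(f')\big)-\big(b(f)-b(f')\big).$$
Then
$$(f-f')^2\le6\big(1/n+rf+rf'\big)\Lambda(f,f'),\qquad\big(b(f)-b(f')\big)^2\le4(f+f')\Lambda(f,f').\tag{15}$$
The first inequality follows from the bound on $\phi'$. For the second, use $\phi'(s)\ge b'(s)/(f+f')$ between $f$ and $f'$. A density bounded by $2$, with total mass $u$ on one side of $f$, has first absolute moment at least $u^2/4$ about $f$.

Put
$$\mathcal G_t=\kappa^{-1}\sum_{x,y}\pi_xK(x,y)\Lambda\big(f_x(t),f_y(t)\big),\qquad\mathcal G=\sum_t\mathcal G_t .$$

*The scalar score controls $\mathcal G$.* Let $b_x=(\kappa T)^{-1}\sum_tb(f_x(t))\le4$, which is the mean of $\hat b_x$ given $\pi$. Let $\mathcal E=\sum_t\mathbb E[U_t\mid\mathcal F]$ for the scalar score. Expanding $\Lambda$ gives
$$\mathcal G=\mathcal E+T\sum_{x,y}\big(\bar P(x)-\pi_x\big)K(x,y)(b_x-b_y)+T\langle q,\hat b-b\rangle.\tag{16}$$
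By (15) and Cauchy–Schwarz, $\sum_{x,y}\pi_xK(x,y)(b_x-b_y)^2\le16\mathcal G/T$. With (13), this bounds the middle term of (16) by $C\sqrt{r\mathcal G}$.

The function $g$ is $2$-Lipschitz. For any fixed vector $z$, the Efron–Stein inequality over the thinned reports gives
$$\operatorname{Var}\big(\langle z,\hat b\rangle\mid\pi\big)\le\frac{8(n+1)\sum_xz_x^2\sum_tf_x(t)}{(\kappa T(n+1))^2}\le\frac{Cr\|z\|^2}{T}.$$
Take $z=q$. By Chebyshev's inequality and (14), outside probability $0.01$ the last term of (16) is at most $C\sqrt r$.

Taking $z=\mathbf e_x$ gives $\mathbb E[\hat b_x^2\mid\pi]\le C$. So $\sum_x(\bar P+\bar PK)(x)\,\hat b_x^2\le C$ outside probability $0.01$. Since $h(n)\le1+(1+\log n)/r$, the scalar score then has $W\le CT(1+r^{-1}\log M)^2$. Lemma 1(ii) and (16) yield
$$\mathcal G\le C\sqrt T\big(1+r^{-1}\log M\big)+Cr.\tag{17}$$

*$\mathcal G$ controls the discrepancy.* Put $J_{xy}=\pi_xK(x,y)\min\{1,\pi_y/(\pi K)_y\}$. Its row sums and column sums are bounded by $\pi$. Since $Q_t(y)\ge\kappa^{-1}\sum_xJ_{xy}f_x(t)$,
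$$\mathrm{TV}(P_t,Q_t)=\sum_y\big(P_t(y)-Q_t(y)\big)_+\le\kappa^{-1}\sum_{x,y}J_{xy}|f_x(t)-f_y(t)|+\xi_t,$$
where $\xi_t=\sum_yP_t(y)\big(1-(\pi K)_y/\pi_y\big)_+$. We have
$$\kappa^{-1}\sum_{x,y}J_{xy}\big(1/n+rf_x(t)+rf_y(t)\big)\le Cr.$$
By (15) and Cauchy–Schwarz, it follows that $\mathrm{TV}(P_t,Q_t)\le C\sqrt{r\mathcal G_t}+\xi_t$.

Jensen's inequality and (13) give $\sum_t\xi_t^2\le8T\|\sqrt\pi-\sqrt{\pi K}\|^2$. Kernels contract the Hellinger distance, so by (13) and (14),
$$\big\|\sqrt\pi-\sqrt{\pi K}\big\|\le2\big\|\sqrt\pi-\sqrt{\bar P}\big\|+\big\|\sqrt{\bar P}-\sqrt{\bar PK}\big\|\le C\sqrt{k/T}.$$
With (17), we obtain $\Delta\le C\big((r+\log M)\sqrt T+r^2+k\big)$. The term $r^2$ can be dropped: either $r^2\le r\sqrt T$, or $\Delta\le T\le r\sqrt T$. The exceptional events have total probability at most $0.07$. □

## 4. Limits of Detection

We now evaluate the tests against all possible detectors.

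### 4.1. Undetectable Faults

*Two machines do not suffice.* Let $P_t$ be the point mass at a fresh fair bit, and let the fault output an independent fair bit. The fault is persistent. Yet the data have the same law as those of two healthy machines under a uniform workload. So no test can even detect that a fault exists.

*The kernel cannot vary freely.* Under a uniform workload on $\{0,1\}$, let a machine be stuck at $0$ or stuck at $1$, according to a fresh fair coin in each round. Its distribution is far from the workload in every round. Yet the data have the all-healthy law, for every $M$. Thus Theorem 1 allows one fault mode per machine with an arbitrary schedule, and fails for two.

### 4.2. A Lower Bound on Detection Time

We plant small random biases, which the fault erases. We then hide them behind random spikes, which the fault preserves.

**Theorem 4.** *For all $k\ge2$ and $M\ge3$,*
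$$T^*\ge T^*_{1/(8k)}\ge C^{-1}\big(R\,\varepsilon^{-4}+\varepsilon^{-2}\big)\ell .$$
*The bound holds even if $K$ is known and the workloads are drawn independently from a known distribution.*

*Proof.* Put $J=\lfloor k/2\rfloor$, $n=M-1$ and $\theta=4\varepsilon\le1/2$. Use the symbols $(i,\pm)$ for $i\le J$. In each round, draw independent fair signs $\sigma_i$ and an independent vector $D\sim\mathrm{Dirichlet}(n/J,\dots,n/J)$. Set
$$P(i,\pm)=\frac{D_i}4+\frac{1\pm\theta\sigma_i}{4J}.$$
The kernel $K$ replaces the sign by a fair one. Then $\mathrm{TV}(P,PK)=\varepsilon$, and every symbol has probability at least $1/(4k)$. For odd $k$, split one symbol into two equally likely copies, for both healthy and faulty reports. This changes no divergence and leaves the workload balanced.

Let $Z$ denote the $n$ peer reports in one round. Put
$$p_i=\frac{\mathbb E[D_i\mid Z]}2+\frac1{2J},\qquad w_i=\frac{\theta\,\mathbb E[\sigma_i\mid Z]}{2J}.$$
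Given $Z$, a healthy suspect reports $(i,\pm)$ with probability $(p_i\pm w_i)/2$, and a faulty one with probability $p_i/2$. We have $|w_i|\le p_i/2$. Bounding relative entropy by $\chi^2$, the relative entropy of a faulty round with respect to a healthy round is therefore
$$\mathcal K\le2\sum_i\mathbb E\big[w_i^2/p_i\big].\tag{18}$$

Label each peer report *spike* or *background*, according to which of the two terms of $P$ generated it. Given $D$ and the other signs, only background reports in pair $i$ depend on $\sigma_i$. Their expected number is $n/(2J)$, and each carries information at most $\theta^2$. Pinsker's inequality gives
$$\mathbb E\big[\mathbb E[\sigma_i\mid Z]^2\big]\le\min\{1,\,2I(\sigma_i;Z)\}\le\min\{1,\,n\theta^2/J\}.\tag{19}$$

If no peer reports pair $i$, then $w_i=0$. Otherwise fix one such report. Condition also on all the $\sigma$'s and on the labels of the other reports. Suppose $u\le n-1$ of those are spikes, $u_i$ of them in pair $i$. The posterior weights of the two labels for the fixed report are proportional to
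$$\frac14\cdot\frac{n/J+u_i}{n+u}\ge\frac1{8J}\qquad\text{and}\qquad\frac{1\pm\theta}{4J}\le\frac3{8J}.$$
So it is a spike with probability at least $1/4$. In that case, the posterior mean of $D_i$ is $(n/J+u_i+1)/(n+u+1)\ge1/(2n)$. Hence $p_i\ge1/(16n)$ whenever $w_i\ne0$. Also $p_i\ge1/(2J)$ always. By (18) and (19),
$$\mathcal K\le\frac{\theta^2}{2J}\,\min\Big\{1,\frac{n\theta^2}J\Big\}\,\min\{2J,16n\}\le\frac C{R\varepsilon^{-4}+\varepsilon^{-2}}.$$

Now take a correct detector. Under the all-healthy law, there is a machine $m$ such that the output is exactly $\{m\}$ with probability at most $\delta/M$. When $m$ is faulty, this probability is at least $3/4$. Rounds are independent, so the data processing inequality gives $T\mathcal K\ge\frac34\ell-\log2\ge\ell/3$. □

### 4.3. Comparison of Tests

The witness test applies most broadly, but comes with no time bound. For the other two tests, Theorems 2–4 give the following optimal orders.

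| Setting | Optimal number of rounds | Constants | Test |
|---|---|---|---|
| Any workload and $M$, with $\varepsilon^2\le R/B_k$ | $R\,\varepsilon^{-4}\ell$ | absolute | cluster |
| Any workload, $M$ and $\varepsilon\le1/8$ | $(M^{-1}\varepsilon^{-4}+\varepsilon^{-2})\ell$ | polynomial in $k$ | cluster |
| Balanced workload, any $M$, with $\varepsilon^2\le R/k^C$ | $R\,\varepsilon^{-4}\ell$ | absolute | cluster |
| Balanced workload, $8\le M\le\sqrt{k/\log k}$, any $\varepsilon\le1/8$ | $k^2M^{-2}\varepsilon^{-4}\ell$ | absolute | count |

## 5. Conclusions

Comparing machines with their peers can guarantee detection as well as a low false alarm rate. Three machines with a healthy majority expose every persistent, regular fault that has a fixed mechanism.

For one fault and finitely many counter values, we determined the leading term of the optimal detection time. A changing workload adds a term of order $\varepsilon^{-4}$, which more machines reduce. For small faults in the worst case, knowing the fault and the distribution of the workloads saves only a constant factor.

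Two quantitative questions remain open. We have not determined the dependence on $k$ outside the sharp ranges of Section 4.3, and in particular whether $B_k$ can be polynomial for all workloads. We also do not know the optimal time when a constant fraction of the machines is faulty.
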